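# ONLINE QUANTIFICATION OF INPUT UNCERTAINTY AT MINIMUM COST: ONE SIMULATION PER SAMPLE PER NAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When input data arrive sequentially, the posterior distribution of a simulated performance measure changes at every stage. We determine how many new simulations are needed to follow it. We give an online method that holds $M$ independent, exact posterior samples at every stage, so its error never accumulates. Over $T$ stages it simulates on average at most $(M+C\sqrt{M\log 2M})(1+I_T+\log(2+2I_T))$ parameter values, where $I_T$ is the mutual information between the parameter and the data and $C$ is an absolute constant. This holds for every input model with a likelihood, parametric or not. For nonatomic priors, no unbiased black-box method of the same accuracy is cheaper by more than a factor $1+C\sqrt{(\log 2M)/M}$. In regular $d$-dimensional models the optimal cost is asymptotically $(d/2)M\log T$. Among all black-box methods, including biased ones, accuracy $\varepsilon$ then costs order $d\varepsilon^{-2}\log T$.

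## 1 INTRODUCTION

The input model of a stochastic simulation is fitted to finitely many observations, and the fitting error passes to the output. When observations keep arriving, the assessment of this error has to be kept current. Repeating a batch analysis with $M$ parameter samples at stages $0,\dots,T$ takes $M(T+1)$ simulation experiments. The question is how many of them are really needed.

For batch data there are three main groups of methods: resampling (Barton and Schruben 2001), Bayesian propagation (Chick 2001; Xie et al. 2014), and the delta method (Cheng and Holland 1997). Zhou and Liu (2018) posed the online problem. They reweight and resample parameter values that have already been simulated, and restart when the sample deteriorates. Their error bound grows between restarts, and they regard a time-uniform bound as unlikely. They leave open the choice of restarting rule and the treatment of nonparametric models. Liu and Zhou (2019) add a second layer of reweighting, related to green simulation (Feng and Staum 2017), which requires likelihood ratios for the simulator's random inputs. In sequential Monte Carlo it is known that, for regular parametric models, refreshing a weighted sample at geometrically spaced times keeps the weights asymptotically stable (Chopin 2002; Chopin et al. 2013; Barreto and Hooten 2025). That gives order $\log T$ refreshes with approximate samples. These works do not determine the smallest cost over all methods.

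In this paper we determine that cost and give a method that attains it. The method never resamples or restarts. It stores every simulated parameter value and, at each stage, selects $M$ values by a race between stored values and new candidates. The results are as follows.

- At every stage the output has exactly the law of a fresh batch analysis (Theorem 1).
- The cost is optimal up to a factor that tends to one as $M\to\infty$, uniformly over models and horizons (Theorems 2 and 4).
- If single observations carry little information, the optimal cost is one evaluation per sample for each nat learned about the parameter. In general it is determined, up to absolute constants, by the squared Hellinger distances between successive posteriors (Corollary 5).
- At a fixed true parameter of a regular model, the cost per sample is $(d/2)\log T$. Allowing bias gains at most an absolute constant factor (Theorem 6).

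The race itself is a known device. It appears in coordinated survey sampling (Brewer et al. 1972) and in Poisson representations of random variables (Maddison 2016; Li and El Gamal 2018; Angel and Spinka 2019). Cohen (2015) shows that coordinated samples of *random* size have a union governed by the sum of the pointwise maxima of the distributions, and proves a matching lower bound. She also shows that, for general families, this fails by an unbounded factor when the sample size is *fixed*. Our main technical result is that it does not fail for a sequence of posteriors. To pass from maxima to information we use a martingale inequality of Harremoës (2008). Phan et al. (2026) study the number of distinct winners of the race for $M=1$ and bound it by a sum of successive total variation distances. For posteriors we replace these distances by *squared* Hellinger distances. When the distance at stage $t$ is of order $t^{-1/2}$, this replaces $\sqrt T$ by $\log T$.

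## 2 ONLINE QUANTIFICATION FOR GENERAL INPUT MODELS

The input parameter $\theta$ lies in a standard Borel space $\Theta$, possibly infinite-dimensional, and has prior $\nu$. The observation $\xi_t$ arrives at stage $t$. Observations need not be independent given $\theta$. Let $\Pi_t$ be the posterior given $\xi_1,\dots,\xi_t$. A simulation replication at $\theta$ has mean $H(\theta)$, and the object to be tracked is

$$G_t(y)\triangleq\Pi_t\{\theta:H(\theta)\le y\}.$$

The *naive method* draws $M$ fresh values from $\Pi_t$ and averages $N_t$ replications at each. It reports the empirical distribution $\hat G_t$ of these averages, whose quantiles give a credible interval. Following Zhou and Liu (2018), we measure cost by the number of *evaluations*, that is, parameter values at which the simulator is run. Corollary 3 counts individual replications.

### 2.1 Main Idea and Algorithm

Let $\pi_t=d\Pi_t/d\nu$, so that $\pi_0=1$. Let $\eta$ be a Poisson process on $\Theta\times(0,\infty)$ with intensity $\mu=\nu\otimes du$, independent of the data. At stage $t$, give the point $(\theta,u)$ the *score* $u/\pi_t(\theta)$. The $M$ points of lowest score form an exact sample from $\Pi_t$. The $M$th score is about $M$, so these points lie roughly under the graph of $M\pi_t$. If all stages share $\eta$, a new evaluation is needed only where the posterior rises above all its earlier values.

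The algorithm generates just the part of $\eta$ that it uses.

**Online Quantification of Input Uncertainty: Racing with a Stored Pool (RSP)**

- Begin with an empty pool of pairs $(\theta,u)$.
- At each stage $t\ge0$, do the following.
  1. **Scoring**: compute the score of every pair in the pool.
  2. **Proposing**: let $\Gamma_1<\Gamma_2<\cdots$ be fresh unit-rate Poisson arrival times, and let $\theta_1',\theta_2',\dots$ be i.i.d. from $\Pi_t$. Candidate $j$ is $(\theta_j',\Gamma_j\pi_t(\theta_j'))$ and has score $\Gamma_j$. Reject a candidate $(\theta,u)$ if $u\le\tau_s\pi_s(\theta)$ for some $s<t$. Stop when $\Gamma_j$ exceeds the $M$th lowest score among the pool and the surviving candidates.
  3. **Selection**: let $W_t$ be the $M$ pairs of lowest score among the pool and the survivors, and let $\tau_t$ be the largest score in $W_t$. Add $W_t$ to the pool.
  4. **Quantification**: for each pair in $W_t$, run whatever replications are missing from its first $N_t$, and store them. Report the empirical distribution $\hat G_t$ of the $M$ averages.

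The number of evaluations through stage $T$ is $K_T\triangleq|W_0\cup\dots\cup W_T|$.

### 2.2 Error Bounds and Simulation Cost

The following assumption is in force throughout. It holds whenever the data have a likelihood.

**Assumption 1** Each $\Pi_t$ has a density $\pi_t$ with respect to $\nu$ that is jointly measurable in $\theta$ and the data.

We write $E$ for expectation over the algorithm's randomness and the marginal law $P$ of the data. We write $E_\eta$ for expectation over $\eta$ with the data fixed, and $E_Q$ for expectation under the joint Bayesian law of $\theta$ and the data. Up to stage $t$, $Q$ has density $\pi_t$ with respect to $P\otimes\nu$. Hence $(\pi_t)$ is a nonnegative martingale under $P\otimes\nu$.

Unmarked integrals are with respect to $\nu$, logarithms are natural, and $\Delta v_t=v_t-v_{t-1}$. Define

$$S_T\triangleq\int\max_{t\le T}\pi_t,\qquad I_T\triangleq E_Q\log\pi_T,\qquad h_t^2\triangleq\int(\Delta\sqrt{\pi_t})^2,\qquad D_T\triangleq\sum_{t=1}^TEh_t^2 .$$

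Thus $I_T$ is the mutual information between $\theta$ and $(\xi_1,\dots,\xi_T)$. With $\ell_t=\log(\pi_t/\pi_{t-1})$, the information carried by large jumps is

$$L_T(\epsilon)\triangleq\sum_{t=1}^TE_Q[\ell_t\mathbf 1\{\ell_t>\epsilon\}].$$

We use standard facts about Poisson processes (Last and Penrose 2017). These are the mapping theorem, the formula $E_\eta\prod_{x\in\eta}g(x)=\exp\int(g-1)\,d\mu$, and the Mecke formula

$$E_\eta\sum_{x\in\eta}f(x,\eta\setminus\{x\})=\int E_\eta f(x,\eta)\,\mu(dx),$$

together with its iteration to several points.

We first check that RSP carries out the race.

**Lemma 1** Given the data, $(W_t)_{t\ge0}$ has the same joint law as the sequence of sets of $M$ lowest-scoring points of $\eta$.

*Proof.* Define $W_s$ and $\tau_s$ from $\eta$ for $s<t$. Ties have probability zero. The pool $\bigcup_{s<t}W_s$ equals $\eta\cap R$, where $R=\{u\le\max_{s<t}\tau_s\pi_s(\theta)\}$, and it determines $W_0,\dots,W_{t-1}$.

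Call a finite set $\mathbf x$ closed if it has at least $M$ finite scores at every stage $s<t$ and the races run on $\mathbf x$ alone select all its points. Let $R(\mathbf x)$ be the region defined by those races. A subset $\mathbf x\subset\eta$ is the pool exactly when it is closed and $\eta\setminus\mathbf x$ misses $R(\mathbf x)$. The Mecke formula gives

$$E_\eta f(\text{pool},\eta\setminus\text{pool})=\sum_n\frac1{n!}\int_{\mathbf x\text{ closed}}E_\eta\big[\mathbf 1\{\eta\cap R(\mathbf x)=\emptyset\}f(\mathbf x,\eta)\big]\,\mu^n(d\mathbf x).$$

So, given the pool, the remaining points are Poisson with intensity $\mu$ on the complement of $R$. On $\{\pi_t>0\}$, where scores are finite, this is also the law of the survivors in Step 2 if proposing is continued forever. Stopping does not change $W_t$. The claim follows by induction on $t$. □

**Theorem 1** For every data sequence and every $t$, the output $\hat G_t$ of RSP has the same law as that of the naive method. In particular, suppose replications have standard deviation at most $\sigma$, and $\varphi$ is bounded with Lipschitz constant $L_\varphi$. Then

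$$\sup_{t\ge0}\ E\left[\left|\int\varphi\,d\hat G_t-\int\varphi\,dG_t\right|\ \Big|\ \text{data}\right]\le\frac{\|\varphi\|_\infty}{\sqrt M}+\frac{L_\varphi\sigma}{\sqrt{\min_tN_t}}.$$

*Proof.* The map $(\theta,u)\mapsto(\theta,u/\pi_t(\theta))$ sends $\eta$, restricted to $\{\pi_t>0\}$, to a Poisson process with intensity $\Pi_t\otimes du$. Its first $M$ parameter values, in order of score, are i.i.d. from $\Pi_t$. Selection never looks at simulation outputs, so the stored outputs have the same conditional law as fresh ones. Replacing each average by $H(\theta)$ contributes at most $L_\varphi\sigma/\sqrt{N_t}$. What remains is the error of an average of $M$ i.i.d. bounded variables. □

We turn to the cost. The next inequality is deterministic, in the manner of Acciaio et al. (2013). Its coefficients $c_t$ are bounded, which will let us apply it to a process that is not a martingale.

**Lemma 2** Let $v_0,\dots,v_T\ge0$ and $m_t=\max_{s\le t}v_s$. Put $c_t=2(1-v_t/m_t)\in[0,2]$, with $c_t=0$ if $m_t=0$. Then

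$$m_T\le2v_T+4\sum_{t=1}^T(\Delta\sqrt{v_t})^2-\sum_{t=1}^Tc_{t-1}\Delta v_t .$$

*Proof.* Let $U_t=(m_t-v_t)^2/m_t$, with $0/0=0$. Since $U_0=0$ and $U_T\ge m_T-2v_T$, it suffices to show that $\Delta U_t+c_{t-1}\Delta v_t\le4y^2$, where $y=\Delta\sqrt{v_t}$.

Write $m=m_{t-1}$, $v=v_{t-1}$ and $x=m-v$. The case $m=0$ is immediate. If $v_t\le m$, the left side equals $(\Delta v_t)^2/m\le4y^2$. If $v_t>m$, then $U_t=0$ and the left side is

$$\frac{-x^2+2xy^2+4xy\sqrt v}{m}\le\frac{2xy^2+4vy^2}{m}\le4y^2 .\qquad\square$$

We can now estimate $ES_T$. Part (i) below is a variant of the inequality of Davis (1970). Part (ii) follows from the inequality of Harremoës (2008), whose short proof we include because (iii) uses it.

**Lemma 3**

(i) $1+D_T/2\le ES_T\le2+4D_T$.

(ii) $ES_T\le2+2I_T$ and $ES_T\le1+I_T+\log(2+2I_T)$.

(iii) If $I_T<\infty$ and $0<\epsilon\le1$, then $ES_T\ge1+(1-\epsilon/2)(I_T-L_T(\epsilon))$.

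*Proof.* Note that $ES_T\le T+1$ is finite.

(i) The upper bound is Lemma 2 applied to the martingale $\pi_t$. For the lower bound, let $y_t=\sqrt{\pi_t}$, a supermartingale with running maximum $y_t^*$. Conditioning on $\theta$ and the data through stage $t-1$,

$$E_{t-1}(\Delta y_t)^2=-2y_{t-1}E_{t-1}\Delta y_t\le-2y^*_{t-1}E_{t-1}\Delta y_t .$$

Summation by parts gives

$$D_T\le2E\int\Big(1-y_T^*y_T+\sum_ty_t\Delta y_t^*\Big).$$

Since $\int y_T^*y_T\ge1$ and $y_t\Delta y_t^*\le\Delta(y_t^{*2})$, we get $D_T\le2(ES_T-1)$.

(ii) Let $m_t=\max_{s\le t}\pi_s$ and $x_t=\Delta\log m_t$. Then $\Delta m_t=\pi_t(1-e^{-x_t})$, so

$$ES_T-1=E_Q\sum_{t=1}^T(1-e^{-x_t}).\tag{1}$$

Also $\sum_tx_t=\log m_T$, and Jensen's inequality gives

$$I_T\le E_Q\log m_T\le I_T+\log E_Q\frac{m_T}{\pi_T}\le I_T+\log ES_T.\tag{2}$$

Hence $ES_T\le1+I_T+\log ES_T$. The inequality $\log s\le s/2$ gives the first claim, and substituting it back gives the second.

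(iii) We have $0\le x_t\le\max(\ell_t,0)$. Therefore $1-e^{-x_t}\ge(1-\epsilon/2)(x_t-\ell_t\mathbf 1\{\ell_t>\epsilon\})$. Apply (1) and (2). □

The remaining difficulty is that the threshold $\tau_t$ is random. Each $\tau_t$ is concentrated near $M$, but over a long horizon it can make many large excursions, and a union bound would introduce a dependence on $T$. The next lemma shows that these excursions account for only a small fraction of $ES_T$, whatever the horizon.

**Lemma 4** For $a>0$ and $0<\delta\le1/2$,

$$E\int\max_{t\le T}\big(\mathbf 1\{\tau_t>a\}\pi_t\big)\le624(1+a)(1-\delta)^{-M}e^{-a\delta/(1+\delta)}\,ES_T .$$

*Proof.* We dominate the indicator by a smooth product over $\eta$. We then show that both the fluctuations and the drift of this product are of order $h_t^2$.

*Step 1: a smooth cutoff.* Choose a piecewise quadratic $C^1$ function $\psi$ that equals $0$ on $[0,1]$ and $\delta$ on $[1+\delta,\infty)$, with $0\le\psi'\le2$ and $|\psi''|\le4/\delta$. Put $f_w(u)=\psi(aw/u)$, and denote derivatives in $w$ by dots. For $w>0$ these derivatives vanish outside $aw/(1+\delta)\le u\le aw$. On that interval $\int(a/u)^2du=a\delta/w$. Hence, in the norms of $L^p(du)$,

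$$\|\dot f_w\|_2^2\le\frac{2a}w,\qquad\|\ddot f_w\|_1\le\frac{4a}w,\qquad\|\dot f_w\|_1=a\int\frac{\psi'(y)}y\,dy\le\frac a2 .$$

It follows that, for all $v,w\ge0$,

$$\|f_w-f_v\|_2^2\le8a(\sqrt w-\sqrt v)^2,\qquad\|f_w-f_v-(w-v)\dot f_v\|_1\le36a(\sqrt w-\sqrt v)^2.\tag{3}$$

The first bound is Minkowski's inequality. For the second, if $v>0$ and $w\le4v$, Taylor's formula bounds the norm by

$$4a\big(w\log(w/v)-w+v\big)\le4a(w-v)^2/v\le36a(\sqrt w-\sqrt v)^2.$$

If $w>4v$, the norm is at most $a(w-v)\le3a(\sqrt w-\sqrt v)^2$.

Define

$$g_t(\theta,u)=1-f_{\pi_t(\theta)}(u)\in[1/2,1],\qquad Z_t=\prod_{x\in\eta}g_t(x),\qquad V_t=Z_t\pi_t .$$

Only points with score below $a$ affect $Z_t$. Thus

$$\mathbf 1\{\tau_t>a\}\le(1-\delta)^{-M}Z_t.\tag{4}$$

Since $\|f_w\|_1=w\|f_1\|_1$ and $\int\pi_t=1$, we have $\int(1-g_t)\,d\mu=\|f_1\|_1$. Consequently

$$E_\eta Z_t=z\triangleq e^{-\|f_1\|_1}\le e^{-a\delta/(1+\delta)}\tag{5}$$

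for every $t$ and every data sequence.

*Step 2: fluctuations.* Fix $t$ and let $r=g_t/g_{t-1}-1$. This function is bounded and is supported on a set of finite $\mu$-measure. By Step 1,

$$\int r\,g_{t-1}\,d\mu=0,\qquad\chi\triangleq\int r^2g_{t-1}\,d\mu\le16ah_t^2 .$$

The product formula gives

$$E_\eta(\Delta\sqrt{Z_t})^2=2z\Big(1-\exp\Big\{-\tfrac12\int(\Delta\sqrt{g_t})^2d\mu\Big\}\Big)\le z\chi.\tag{6}$$

Since $\Delta\sqrt{V_t}=\sqrt{Z_t}\,\Delta\sqrt{\pi_t}+\sqrt{\pi_{t-1}}\,\Delta\sqrt{Z_t}$, we obtain

$$E_\eta\int(\Delta\sqrt{V_t})^2\le(2+32a)zh_t^2.\tag{7}$$

*Step 3: drift.* Split $r=r_1+r_2$, where

$$r_1(\theta,u)=-\frac{\dot f_{\pi_{t-1}(\theta)}(u)\,\Delta\pi_t(\theta)}{g_{t-1}(\theta,u)}.$$

Step 1 gives $\int|r_1|g_{t-1}d\mu\le a$ and $\int|r_2|g_{t-1}d\mu\le36ah_t^2$. With sums and products taken over $\eta$,

$$\Delta V_t=\underbrace{Z_{t-1}\Delta\pi_t+V_{t-1}\sum r_1}_{X_t}+\Delta Z_t\,\Delta\pi_t+V_{t-1}\sum r_2+V_{t-1}\underbrace{\Big(\prod(1+r)-1-\sum r\Big)}_{Y_t}.$$

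Let $\tilde E$ be $E_\eta$ weighted by $Z_{t-1}/z$. Under $\tilde E$, the process $\eta$ is Poisson with intensity $g_{t-1}\mu$. In particular, $E_\eta\int V_{t-1}\sum|r_1|\le za$.

Write $\eta=\{(\theta_i,u_i)\}$ in increasing order of $u_i$. The $\theta_i$ are i.i.d. from $\nu$ and independent of the data. Regard the integration variable $\theta$ as one more independent draw from $\nu$. Then $\pi_t(\theta)$ and all the $\pi_t(\theta_i)$ are martingales for the filtration generated by $\eta$, $\theta$ and $\xi_1,\dots,\xi_t$. The variable $X_t$ is an absolutely integrable sum of their increments with predictable coefficients. It is therefore a martingale difference.

We bound the other three terms. By (6) and Cauchy–Schwarz, $E_\eta|\Delta Z_t|\le2z\sqrt\chi$ and $\int|\Delta\pi_t|\le2h_t$. So

$$E_\eta\int|\Delta Z_t\Delta\pi_t|\le16\sqrt a\,zh_t^2\le8(1+a)zh_t^2,\qquad E_\eta\int V_{t-1}\Big|\sum r_2\Big|\le36azh_t^2 .$$

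Under $\tilde E$, the product $\prod(1+r)$ has mean $1$ and variance $e^\chi-1$. The sum $\sum r$ has mean $0$ and variance $\chi$. By the Mecke formula their covariance is $\int r(1+r)g_{t-1}d\mu=\chi$. Thus $\tilde EY_t^2=e^\chi-1-\chi$.

If $\chi\le1$, this gives $\tilde E|Y_t|\le\chi$. If $\chi>1$, the triangle inequality gives $\tilde E|Y_t|\le2+\sqrt\chi\le3\chi$. In both cases $E_\eta\int V_{t-1}|Y_t|\le48azh_t^2$. Altogether,

$$E_\eta\int|\Delta V_t-X_t|\le(8+92a)zh_t^2.\tag{8}$$

*Step 4: conclusion.* Apply Lemma 2 to $V_t$. The coefficients $c_{t-1}$ are predictable and lie in $[0,2]$, so the terms $c_{t-1}X_t$ have mean zero. By (7), (8) and Lemma 3(i),

$$E\int\max_{t\le T}V_t\le2z+(24+312a)zD_T\le624(1+a)z\,ES_T .$$

Combining this with (4) and (5) proves the lemma. □

These lemmas yield the main upper bound.

**Theorem 2** There is an absolute constant $C$ such that, with $M_*\triangleq M+C\sqrt{M\log2M}$,

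$$EK_T\le M_*\,ES_T\le M_*\min\big\{1+I_T+\log(2+2I_T),\ 2+4D_T\big\}$$

for every model, every $M\ge1$ and every $T\ge0$.

*Proof.* Apart from ties, a point added to $\eta$ is selected at stage $t$ exactly when its score is below the original $\tau_t$. By the Mecke formula,

$$EK_T=E\int\max_{t\le T}\tau_t\pi_t.\tag{9}$$

For any $a_0>0$,

$$\max_t\tau_t\pi_t\le a_0\max_t\pi_t+\int_{a_0}^\infty\max_t\big(\mathbf 1\{\tau_t>a\}\pi_t\big)\,da .$$

Choose

$$\delta=\frac12\sqrt{\frac{\log2M}M},\qquad b=\frac\delta{1+\delta},\qquad a_0=M(1+\delta)^2+\frac{2\log2M}b .$$

Then $\delta\le1/2$, $1/b\le4\sqrt M$ and $a_0\le M+8\sqrt{M\log2M}$. Since $-\log(1-\delta)\le\delta(1+\delta)$,

$$(1-\delta)^{-M}e^{-ab}\le(2M)^{-2}e^{-b(a-a_0)}.$$

Lemma 4 now gives

$$\frac{EK_T}{ES_T}\le a_0+\frac{624\,(1+a_0+1/b)}{(2M)^2\,b}=a_0+O(M^{-1/2}).$$

This proves the first inequality. The second is Lemma 3. □

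Two consequences follow. The first needs no finite-dimensionality or smoothness. The second lets the number of replications grow as the posterior narrows.

**Corollary 3**

(i) Suppose that, given $\theta$, the data are i.i.d. with density $p(\cdot|\theta)$ with respect to a fixed $\sigma$-finite measure on a standard Borel space. Then $EK_T=o(T)$ for each $M$.

(ii) Suppose $N_t$ is nondecreasing and $I_T<\infty$, and put $N_{-1}=0$. The expected total number of replications through stage $T$ is at most

$$2M_*\sum_{s=0}^T(N_s-N_{s-1})(1+I_T-I_s).$$

*Proof.* (i) Let $\bar p_t=E_Q[p(\cdot|\theta)\mid\xi_1,\dots,\xi_t]$ be the predictive density. Bayes' formula gives

$$Eh_t^2=E_Q\big\|\sqrt{p(\cdot|\theta)}-\sqrt{\bar p_{t-1}}\big\|_2^2\le E_Q\|p(\cdot|\theta)-\bar p_{t-1}\|_1 .$$

By the law of large numbers, $p(\cdot|\theta)$ is almost surely determined, as an element of $L^1$, by the whole data sequence. The right side therefore tends to zero by martingale convergence in $L^1$. Hence $D_T=o(T)$.

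(ii) A pair last selected at stage $t$ receives $N_t$ replications. The total is therefore $\sum_s(N_s-N_{s-1})|W_s\cup\dots\cup W_T|$. Given the data through stage $s$, the change of variable $u\mapsto u/\pi_s(\theta)$ turns the later races into races with prior $\Pi_s$. Theorem 2, Lemma 3(ii) and the chain rule for information give $E|W_s\cup\dots\cup W_T|\le2M_*(1+I_T-I_s)$. □

**Remark 1:** In a smooth parametric model the credible interval typically has width of order $t^{-1/2}$. Simulation noise stays on that scale if $N_t$ is proportional to $t+1$. Suppose also that $I_t=(d/2)\log(t+1)+O(1)$, which is the usual behavior (Clarke and Barron 1994). The bound in (ii) is then $O(MN_T)$. All $T+1$ credible intervals together cost a constant multiple of the last one alone.

### 2.3 Lower Bounds

Fix the data. A *black-box method* uses a random seed and finitely many adaptively chosen evaluations of an unknown measurable $H:\Theta\to\{0,1\}$. It returns estimates $\hat p_t$ of

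$$p_t\triangleq\Pi_t\{H=1\}=1-G_t(0),\qquad t\le T.$$

Evaluations are noiseless, and the method may see all the data in advance. Every scheme of reweighting, resampling and restarting is of this form.

Part (i) below adapts the argument of Cohen (2015, Theorem 3.1) to adaptive methods. Part (ii) uses Assouad's reduction to testing.

**Theorem 4** Suppose $\nu$ is nonatomic.

(i) Suppose that, for every $H$ and every $t\le T$, the estimate $\hat p_t$ is unbiased and has variance at most that of the naive method, $p_t(1-p_t)/M$. Then the method makes at least $MS_T$ evaluations in expectation when $H\equiv0$.

(ii) Let $t_0,\dots,t_k\le T$ and $S'=\int\max_j\pi_{t_j}$. Let $0<\rho\le1$ and $0<\varepsilon\le\rho/32$. Suppose that $\hat p_t$ has mean absolute error at most $\varepsilon$ for every $H$ and every $t\le T$. Then, for some $H$, the expected number of evaluations is at least

$$\frac{\rho^2\,\big(S'-\rho(k+1)\big)}{2048\,\varepsilon^2}.$$

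*Proof.* (i) When $H\equiv0$, all estimates vanish almost surely. Take a set $A$ with $p=\Pi_t(A)>0$, and run the method with the same seed on $H\equiv0$ and on $H=\mathbf 1_A$. Let $\mathcal E_A$ be the event that the first run evaluates a point of $A$. Outside $\mathcal E_A$ the runs coincide, so the second also returns zero. Cauchy–Schwarz applied to the second run gives

$$p^2\le\Pr(\mathcal E_A)\,(p^2+p/M),\qquad\text{so}\qquad\Pr(\mathcal E_A)\ge\frac{Mp}{1+Mp}.$$

Partition $\Theta$ into sets $A_0,\dots,A_T$ such that $\pi_t$ attains the maximum on $A_t$. Split each $A_t$ into finitely many pieces of $\Pi_t$-mass at most $\kappa$. Summing over all pieces shows that the expected cost is at least $MS_T/(1+M\kappa)$. Let $\kappa\downarrow0$.

(ii) Partition $\Theta$ in the same way into $A_0,\dots,A_k$, so that the numbers $\rho_j=\Pi_{t_j}(A_j)$ sum to $S'$. Call $j$ heavy if $\rho_j\ge\rho$. At least $S'-\rho(k+1)$ indices are heavy.

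Put $\beta=8\varepsilon/\rho\le1/4$. Split each heavy $A_j$ into $n\ge16/\beta^2$ cells of equal $\Pi_{t_j}$-mass. Draw independent uniform signs $\zeta_j$. Given the signs, assign to $H$ an independent Bernoulli$(1/2+\zeta_j\beta)$ value on each cell of $A_j$. Set $H=0$ elsewhere.

For heavy $j$, let $b_j=\int_{A_j^c}H\,d\Pi_{t_j}$. Given either value of $\zeta_j$,

$$E\left|\frac{\hat p_{t_j}-b_j}{\rho_j}-\frac12-\zeta_j\beta\right|\le\frac\varepsilon\rho+\frac1{2\sqrt n}\le\frac\beta4 .$$

Consider an observer who sees the seed, the evaluations, and $H$ outside $A_j$. By Markov's inequality, this observer can recover $\zeta_j$ with error probability at most $1/4$. The two laws of the observation are thus at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$ in each direction.

In the chain rule for this divergence, only the first evaluation in each cell of $A_j$ contributes. Its contribution is $2\beta\log\frac{1+2\beta}{1-2\beta}\le16\beta^2$. The expected number of evaluations in $A_j$ is therefore at least $1/(32\beta^2)=\rho^2/(2048\varepsilon^2)$. Sum over heavy $j$, and choose an $H$ whose cost is at least the average. □

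Let $\mathrm{OPT}(M,T)$ be the infimum, over methods as in Theorem 4(i), of the worst-case expected number of evaluations, averaged over the data. RSP is such a method by Theorem 1. Theorems 2 and 4 and Lemma 3 therefore identify the optimal cost.

**Corollary 5** Suppose $\nu$ is nonatomic. For all $M$ and $T$,

$$M\,ES_T\le\mathrm{OPT}(M,T)\le EK_T\le\Big(1+C\sqrt{\tfrac{\log2M}{M}}\Big)M\,ES_T .$$

In particular, $\mathrm{OPT}(M,T)$ lies between two absolute multiples of $M(1+D_T)$. Suppose further that $I_T$ is finite and tends to infinity, and that $L_T(\epsilon)=o(I_T)$ for every $\epsilon>0$. Then

$$\frac{\mathrm{OPT}(M,T)}{M\,I_T}\to1\qquad\text{and}\qquad\frac{EK_T}{M\,I_T}\to1$$

as $M,T\to\infty$ at any relative rate.

### 2.4 Asymptotics at a Fixed True Parameter

So far the upper bounds on cost have averaged over the prior. We now take the data to be i.i.d. from $p(\cdot|\theta^c)$ for a fixed $\theta^c$, as Zhou and Liu (2018) do.

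**Assumption 2**

(i) The point $\theta^c$ is interior to $\Theta\subseteq\mathbb R^d$. The prior has a Lebesgue density that is continuous and positive at $\theta^c$.

(ii) On a ball around $\theta^c$, $\log p(\xi|\cdot)$ is $C^3$, with third derivatives bounded by an integrable function of $\xi$. At $\theta^c$, its gradient has mean zero, nonsingular covariance $J$ and a finite fourth moment. Its Hessian there has mean $-J$ and a finite second moment.

(iii) For each $\rho>0$ there is $c>0$ such that, almost surely for all large $t$,

$$\int_{|\theta-\theta^c|>\rho}\ \prod_{s\le t}\frac{p(\xi_s|\theta)}{p(\xi_s|\theta^c)}\,\nu(d\theta)\le e^{-ct}.$$

We will compare the model with a Gaussian one, for which the required estimates are explicit.

**Lemma 5** Let $\theta$ have independent $N(0,v_j)$ coordinates, with $\sum_jv_j<\infty$. Suppose each coordinate is observed as the drift of an independent standard Brownian motion, and that stages are deterministic observation times. If $i=I_t-I_{t-1}$, then

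$$E_Q(\ell_t-i)^4\le36i^2,\qquad Eh_t^2\ge2(1-e^{-i/4}).$$

*Proof.* Let $\kappa_j$ be the ratio of the posterior variance of $\theta_j$ at stage $t$ to that at stage $t-1$. Then $i=\frac12\sum_j\log(1/\kappa_j)$. The standardized posterior errors $X_j$ and $Y_j$ at stages $t-1$ and $t$ are standard normal with correlation $\sqrt{\kappa_j}$. Hence

$$\ell_t=i+\tfrac12\sum_j(X_j^2-Y_j^2)\overset{d}{=}i+\sum_j\sqrt{1-\kappa_j}\;U_jU_j',$$

where all $U_j,U_j'$ are independent standard normal. The first bound follows from $E(U_jU_j')^4=9$ and $\sum_j(1-\kappa_j)\le2i$. For the second, $(3+\kappa)/4\ge\kappa^{1/4}$ gives

$$1-\tfrac12Eh_t^2=E_Qe^{-\ell_t/2}=\prod_j\kappa_j^{1/4}\Big(\frac{3+\kappa_j}4\Big)^{-1/2}\le\prod_j\kappa_j^{1/8}=e^{-i/4}.\qquad\square$$

**Theorem 6** Under Assumption 2, the following hold almost surely.

(i) $S_T/\log T\to d/2$. Hence every method as in Theorem 4(i) needs at least $(1-o(1))(d/2)M\log T$ expected evaluations in the worst case.

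(ii) For every $M$, RSP satisfies $\limsup_TK_T/\log T\le(d/2)M_*$.

(iii) For all large $T$ and all $\varepsilon\le1/640$, every black-box method with mean absolute error at most $\varepsilon$, for every $H$ and at each stage, needs at least $c\,d\,\varepsilon^{-2}\log T$ expected evaluations in the worst case. Here $c>0$ is absolute. RSP with $M=\lceil\varepsilon^{-2}\rceil$ attains this order.

*Proof.* *Step 1: the Gaussian limit.* Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $\gamma_r$ be the Lebesgue density of $N(B_r/r,\mathrm{Id}/r)$. Take $\eta$ to be an independent unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. By the mapping theorem, using Lebesgue measure in place of $\nu$ as the reference measure does not change the law of a race.

Let $\tau_r^\circ$ be the $M$th lowest value of $u/\gamma_r(\theta)$. For a countable set $A$ of times, put

$$S^\circ(A)=\int\sup_{r\in A}\gamma_r\,d\theta,\qquad K_\epsilon^\circ(A)=\#\{(\theta,u)\in\eta:\ u\le(1+\epsilon)\tau_r^\circ\gamma_r(\theta)\text{ for some }r\in A\}.$$

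For $r\ge1$, the process $B_r/r-B_1$ has covariance $(1-1/\min(r,r'))\,\mathrm{Id}$. So, after translation by $B_1$, the family $(\gamma_r)_{r\ge1}$ has the law of the posteriors in Lemma 5, with $d$ coordinates, $v_j=1$ and observation time $r-1$. The information at $r=b$ is $I(b)=(d/2)\log b$.

Let $A_b=\mathbb Q\cap[1,b]$ for rational $b$, and exhaust $A_b$ by increasing finite grids containing $1$ and $b$. Along these grids, Lemma 5 shows that the large-jump term is at most $\epsilon^{-3}\sum_tE_Q\ell_t^4\to0$. Lemma 3 and monotone convergence give

$$1+I(b)\le ES^\circ(A_b)\le1+I(b)+\log(2+2I(b)).$$

Adding a point to $\eta$ can only lower $\tau_r^\circ$. The Mecke formula, (9) and Theorem 2 therefore give

$$EK^\circ_\epsilon(A_b)\le(1+\epsilon)M_*ES^\circ(A_b).$$

On the grid $A_k'=\{e^{j/d}:0\le j\le k\}$, each step carries information $1/2$. Lemmas 3(i) and 5 give $ES^\circ(A_k')\ge k(1-e^{-1/8})\ge k/9$.

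For $s>1$, consider the map that replaces $B_r$ by $B_{sr}/\sqrt s$ and $(\theta,u)$ by $(\sqrt s\,\theta,s^{-d/2}u)$. It preserves the law of $(B,\eta)$ and turns the quantities for $sA$ into those for $A$. It is mixing, because Brownian scaling is mixing and the iterates move each compact subset of $\mathbb R^d\times(0,\infty)$ off itself. Both $S^\circ$ and $K_\epsilon^\circ$ are subadditive over unions.

The theorem of Kingman (1968) states that if integrable $X_k\ge0$ satisfy $X_{j+k}\le X_j+X_k\circ\Phi^j$ for an ergodic measure-preserving $\Phi$, then $X_k/k\to\lim EX_k/k$ almost surely. Apply it with $s=2$ and with $s=e^{1/d}$, and use monotonicity in $b$. Almost surely,

$$\frac{S^\circ(A_b)}{\log b}\to\frac d2,\qquad\limsup_b\frac{K_\epsilon^\circ(A_b)}{\log b}\le(1+\epsilon)M_*\frac d2,\qquad\lim_k\frac{S^\circ(A_k')}k\ge\frac19.\tag{10}$$

*Step 2: comparison of posteriors.* Change coordinates so that $\theta^c=0$ and $J=\mathrm{Id}$. Partial sums of i.i.d. centered vectors with identity covariance and finite fourth moment can be coupled with $B_t$ so that the difference is $O(t^{1/3})$ almost surely (Einmahl 1989). Apply this to the gradients of the log-likelihood.

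The summed Hessians equal $-t\,\mathrm{Id}+o(t^{3/5})$. So on a fixed ball the log-likelihood ratio satisfies

$$\Lambda_t(\theta)=\theta\cdot B_t-\tfrac12t|\theta|^2+O\big(t^{1/3}|\theta|+t^{3/5}|\theta|^2+t|\theta|^3\big).$$

On $\mathcal U_t=\{|\theta|\le t^{-2/5}\}$ the error is uniformly $o(1)$. Also $|B_t|=o(t^{0.55})$. Hence the integral of $e^{\Lambda_t}$ against the prior over $\mathcal U_t$ is

$$(1+o(1))\,w_0\,(2\pi/t)^{d/2}e^{|B_t|^2/(2t)},$$

where $w_0>0$ is the prior density at zero. For small fixed $\rho$ and large $t$, we have $\Lambda_t\le-t^{1/5}/4$ on $t^{-2/5}<|\theta|\le\rho$. Assumption 2(iii) controls the rest of $\Theta$. The Lebesgue density $q_t$ of $\Pi_t$ therefore satisfies $q_t/\gamma_t\to1$ uniformly on $\mathcal U_t$, and $\sum_t\Pi_t(\mathcal U_t^c)<\infty$.

Next, $\sup_{r\in[t,t+1]}|B_r-B_t|=O(\sqrt{\log t})$. This implies $\gamma_r/\gamma_t\to1$ uniformly over $r\in[t,t+1]$ and $\theta\in\mathcal U_t$. Outside $\mathcal U_t$, for the same $r$ and large $t$, we have $\gamma_r(\theta)\le(t+1)^{d/2}e^{-t|\theta|^2/8}$. In summary,

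$$\sup_{\theta\in\mathcal U_t,\ r\in[t,t+1]}\Big|\frac{q_t}{\gamma_r}-1\Big|\to0,\qquad\sum_{t\ge1}\int_{\mathcal U_t^c}\Big(q_t+\sup_{r\in[t,t+1]}\gamma_r\Big)d\theta<\infty.\tag{11}$$

*Step 3: conclusions.* Taking maxima in (11) gives $S_T=(1+o(1))S^\circ(A_T)+O(1)$. With (10), this proves (i).

For (ii), run the races for $q_t$ and $\gamma_t$ on the same $\eta$. Given the data and $B$, the winners of each race are i.i.d. from its density. By (11) and Borel–Cantelli, all winners of both races lie in $\mathcal U_t$ for large $t$. The $M$ Gaussian winners then show that $\tau_t\le(1+o(1))\tau_t^\circ$. So, for large $t$, every point of $W_t$ satisfies

$$u\le\tau_tq_t(\theta)\le(1+\epsilon)\tau_t^\circ\gamma_t(\theta).$$

Hence $K_T\le K_\epsilon^\circ(A_T)+O(1)$. Apply (10) and let $\epsilon\downarrow0$ along a sequence.

For (iii), take $k=\lfloor d\log T\rfloor$ and $t_j=\lfloor e^{j/d}\rfloor$. By (10) and (11), $S'\ge(k+1)/10$ for all large $T$. Apply Theorem 4(ii) with $\rho=1/20$. Attainment follows from Theorem 1 and part (ii). □

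**Remark 2:** Our cost counts simulator runs only. RSP also needs posterior draws and normalized posterior densities, which conjugate models provide, and it may test a candidate against all earlier stages. If the likelihood has a known upper bound at each stage, one can instead scan $\eta$ in increasing order of $u$. This needs only prior draws and unnormalized likelihoods, although the scan may be long. The lower bounds concern black-box simulators. They do not exclude savings from known smoothness of $H$ or from access to the simulator's internal random inputs.

## 3 EXAMPLES

The examples below are analytical.

**Example 1** In the M/M/1 queue of Zhou and Liu (2018), the arrival rate $\lambda$ has a Gamma distribution of shape $50$ at stage zero, and $T=1000$ interarrival times follow. Under a Gamma law of shape $n$, the differential entropy of $\log\lambda$ is

$$\mathcal H(n)=\log\Gamma(n)+n-n\Gamma'(n)/\Gamma(n),$$

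whatever the scale. Hence $I_T=\mathcal H(50)-\mathcal H(1050)\approx1.525$. The inequality $ES_T\le1+I_T+\log ES_T$ then gives $ES_T<3.9$.

For large $M$, RSP thus reproduces the law of the naive output at each of the $1001$ stages with fewer than $3.9M$ evaluations on average, instead of $1001M$. We have not optimized $C$, so this calculation gives no numerical guarantee for small $M$.

**Example 2** Let the input be a Brownian path on $[0,1]$ with an unknown drift function. Give the coefficients of the drift in an orthonormal basis independent $N(0,j^{-2\beta-1})$ priors, with $\beta>0$. Observing one path per stage gives the nonparametric model of Lemma 5, with

$$I_T=\tfrac12\sum_j\log(1+Tj^{-2\beta-1})\asymp T^{1/(2\beta+1)}.$$

The increments $I_t-I_{t-1}$ tend to zero, so Lemma 5 gives $L_T(\epsilon)=o(I_T)$. By Corollary 5, the optimal cost is $(1+o(1))MI_T$, and RSP attains it.

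Now group the stages into $k\asymp I_T$ blocks, each carrying information at least $1/2$. Lemmas 3(i) and 5 give $ES'\ge(k+1)/9$ for the block endpoints. By Theorem 4(ii), biased methods with small error $\varepsilon$ also need order $\varepsilon^{-2}T^{1/(2\beta+1)}$ evaluations, in the worst case over $H$ and on average over the data.

## 4 CONCLUSIONS

Input uncertainty can be quantified online with the accuracy of a fresh batch analysis at every stage and with no restarts. When information arrives in small increments, the necessary and sufficient cost is one evaluation per sample per nat. For regular parametric models this is $(d/2)M\log T$. The same algorithm is optimal, up to a factor tending to one in $M$, for every nonatomic prior satisfying Assumption 1, including nonparametric ones. Two questions remain open: the sharp constant for biased methods, and the optimal cost when $H$ has known smoothness.

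## REFERENCES

Acciaio, B., M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. 2013. "A Trajectorial Interpretation of Doob's Martingale Inequalities". *Annals of Applied Probability* 23(4):1494–1505.

Angel, O., and Y. Spinka. 2019. "Pairwise Optimal Coupling of Multiple Random Variables". arXiv:1903.00632.

Barreto, D. W., and M. B. Hooten. 2025. "Recursive Adaptive Importance Sampling with Optimal Replenishment". arXiv:2509.08102.

Barton, R. R., and L. W. Schruben. 2001. "Resampling Methods for Input Modeling". In *Proceedings of the 2001 Winter Simulation Conference*, 372–378. IEEE.

Brewer, K. R. W., L. J. Early, and S. F. Joyce. 1972. "Selecting Several Samples from a Single Population". *Australian Journal of Statistics* 14(3):231–239.

Cheng, R. C. H., and W. Holland. 1997. "Sensitivity of Computer Simulation Experiments to Errors in Input Data". *Journal of Statistical Computation and Simulation* 57:219–241.

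Chick, S. E. 2001. "Input Distribution Selection for Simulation Experiments: Accounting for Input Uncertainty". *Operations Research* 49(5):744–758.

Chopin, N. 2002. "A Sequential Particle Filter Method for Static Models". *Biometrika* 89(3):539–552.

Chopin, N., P. E. Jacob, and O. Papaspiliopoulos. 2013. "SMC²: An Efficient Algorithm for Sequential Analysis of State Space Models". *Journal of the Royal Statistical Society B* 75(3):397–426.

Clarke, B. S., and A. R. Barron. 1994. "Jeffreys' Prior Is Asymptotically Least Favorable under Entropy Risk". *Journal of Statistical Planning and Inference* 41(1):37–60.

Cohen, E. 2015. "Multi-Objective Weighted Sampling". arXiv:1509.07445.

Davis, B. 1970. "On the Integrability of the Martingale Square Function". *Israel Journal of Mathematics* 8:187–190.

Einmahl, U. 1989. "Extensions of Results of Komlós, Major, and Tusnády to the Multivariate Case". *Journal of Multivariate Analysis* 28(1):20–68.

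Feng, M., and J. Staum. 2017. "Green Simulation: Reusing the Output of Repeated Experiments". *ACM Transactions on Modeling and Computer Simulation* 27(4), Article 23.

Harremoës, P. 2008. "Some New Maximal Inequalities". *Statistics and Probability Letters* 78:2776–2780.

Kingman, J. F. C. 1968. "The Ergodic Theory of Subadditive Stochastic Processes". *Journal of the Royal Statistical Society B* 30(3):499–510.

Last, G., and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Li, C. T., and A. El Gamal. 2018. "Strong Functional Representation Lemma and Applications to Coding Theorems". *IEEE Transactions on Information Theory* 64(11):6967–6978.

Liu, T., and E. Zhou. 2019. "Online Quantification of Input Model Uncertainty by Two-Layer Importance Sampling". arXiv:1912.11172.

Maddison, C. J. 2016. "A Poisson Process Model for Monte Carlo". In *Perturbations, Optimization, and Statistics*. MIT Press.

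Phan, B., G. Flamich, A. Khisti, and S. Asoodeh. 2026. "Multi-Marginal Couplings for Metropolis-Hastings". arXiv:2605.12807.

Xie, W., B. L. Nelson, and R. R. Barton. 2014. "A Bayesian Framework for Quantifying Uncertainty in Stochastic Simulation". *Operations Research* 62(6):1439–1452.

Zhou, E., and T. Liu. 2018. "Online Quantification of Input Uncertainty for Parametric Models". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. IEEE.
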